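# A Short Proof that Rooted $k$-Contractions Are Minimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quotient of a Kripke model by $k$-bisimilarity need not be a smallest model $k$-bisimilar to it. Bolander and Burigana introduced rooted $k$-contractions of finite pointed models and proved that they preserve $k$-bisimilarity with the fewest possible worlds and, when defined relative to a total order on the worlds, also the fewest possible edges. We give a short, self-contained proof of this theorem, for the same constructions. Preservation follows from one induction, and both minimality claims follow from one injection into an arbitrary $k$-bisimilar model. We also give a simpler family of models on which rooted contractions are exponentially smaller than quotients.

## 1 Introduction

Bisimulation is the usual tool for shrinking a Kripke model without changing its modal theory. Identifying the bisimilar worlds in the reachable part of a finite pointed model gives a smallest equivalent model [1].

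If only formulas of modal depth at most $k$ matter, the appropriate equivalence is $k$-bisimilarity, and the quotient can then be far from smallest. Motivated by epistemic planning, Bolander and Burigana [2] replaced it by the *rooted $k$-contraction*, which keeps certain worlds and redirects edges to them. They showed that this model is $k$-bisimilar to the original and has the fewest worlds among all such models. A second version, which uses a total order to choose where edges go, also has the fewest edges.

Their proof checks the clauses of a $k$-bisimulation for each version. It shows, by a downward induction, that contraction preserves the depths of the retained worlds. It then compares the contraction with a minimal competitor one depth at a time, moving paths into the competitor and back, and makes a second such comparison for edges. We know of no other proof; the later preprint [3] quotes the theorem and relies on the same argument. (Our numbering and comparisons refer to the arXiv versions of [2] and [3].)

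The proof below measures depth only in the original model. The key observation is that no world, in any model, can do the work of two different worlds of the contraction. This gives an injection into every competitor, and the same injection bounds the edges world by world. Depth preservation, counting by depth and the return trip from the competitor all become unnecessary. A single chain of equivalences between successor sets proves $k$-bisimilarity for both versions.

The constructions, and the elementary facts attributed to them below, are due to Bolander and Burigana. The pattern of the lower bound comes from automata theory. It is the Myhill–Nerode argument in the form used for cover automata [4,5], where pairwise dissimilar words must lead to different states. Gawrychowski, Jeż and Maletti [6] argue in the same way for automata that may err on short words. We use no result from these papers and prove everything we need.

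## 2 Preliminaries

Fix a countable set $\mathcal P$ of atoms and a finite set $\mathcal I$ of modality indices.

**Definition 2.1.** A *model* $(W,R,V)$ consists of a finite non-empty set $W$ of worlds, a set $R_i\subseteq W\times W$ of *$i$-edges* for each $i\in\mathcal I$, and a set $V(p)\subseteq W$ for each $p\in\mathcal P$. A *pointed model* also has a designated world $w_d$. The *depth* $d(w)$ is the least number of edges on a path from $w_d$ to $w$, or $\infty$ if there is no path.

We regard each world as carrying its model with it, and write $S_i(w)$ for the set of $i$-successors of $w$ in that model.

**Definition 2.2.** For worlds $x,y$ of possibly different models, *$h$-bisimilarity* $\sim_h$ is defined by recursion:

- $x\sim_0 y$ iff $x$ and $y$ satisfy the same atoms;
- $x\sim_{h+1}y$ iff $x\sim_0 y$ and $S_i(x)\sim_h S_i(y)$ for all $i\in\mathcal I$.

Here, for sets of worlds, $A\sim_h B$ means that every member of either set is $h$-bisimilar to a member of the other. Pointed models are $h$-bisimilar if their designated worlds are.

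By induction on $h$, each $\sim_h$ is an equivalence relation and $\sim_{h+1}$ implies $\sim_h$, for worlds and for sets alike. We use these facts without comment.

The definition in [1,2] asks instead for relations $Z_k\subseteq\dots\subseteq Z_0$ such that $Z_k$ links the designated worlds, $Z_0$ preserves atoms, and each pair in $Z_{h+1}$ satisfies the back and forth conditions with respect to $Z_h$. The two definitions agree. Such relations satisfy $Z_h\subseteq{\sim_h}$ by induction, and conversely one can take $Z_h$ to be $\sim_h$ between the two models.

## 3 Defining Rooted $k$-Contractions

Until the end of Section 5, fix $k\ge0$, a pointed model $\mathcal M=((W,R,V),w_d)$ and a total order $<$ on $W$. For $w\in W$, put $[w]_h=\{v\in W\mid v\sim_h w\}$. The *bound* of $w\in W$ is $b(w)=k-d(w)$. Extending a path by one edge shows that
$$b(y)\ge b(x)-1\quad\text{for all } x\in W \text{ and } y\in S_i(x).\tag{1}$$

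**Definition 3.1.** Let $x\in W$ with $b(x)\ge0$. A world $u$ of any model *matches* $x$ if $u\sim_{b(x)}x$. The *representative class* $[\![x]\!]=[x]_{b(x)}$ is the set of matches of $x$ in $\mathcal M$. We call $x$ a *maximal representative* if no member of $[\![x]\!]$ has a greater bound than $x$. The set of maximal representatives is denoted by $W^{\max}$.

Since $b(w_d)=k$ is the greatest bound, $w_d\in W^{\max}$. We need two facts about $W^{\max}$. The first extends [2, Proposition 3.7(4)] by allowing a witness outside $\mathcal M$, and it is the reason for minimality.

**Lemma 3.2.** *If a world $u$ of some model matches both $x\in W^{\max}$ and $y\in W^{\max}$, then $b(x)=b(y)$ and $[\![x]\!]=[\![y]\!]$.*

*Proof.* Say $b(x)\le b(y)$. Then $x\sim_{b(x)}u\sim_{b(x)}y$, so $y\in[\![x]\!]$. Maximality of $x$ gives $b(y)=b(x)$, and hence $[\![y]\!]=[y]_{b(x)}=[\![x]\!]$. ∎

The second fact supplies targets for redirected edges. It corresponds to the remark after Definition 3.6 and to claim (†) in [2]. Write
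$$C_h(y)=[y]_h\cap W^{\max}.$$

**Lemma 3.3.** *If $y\in W$ and $0\le h\le b(y)$, then $C_h(y)$ is non-empty and all its members have bound at least $h$.*

*Proof.* Take $z\in[y]_h$ of greatest bound. Then $b(z)\ge b(y)\ge h$, so $[\![z]\!]\subseteq[y]_h$, and therefore $z\in W^{\max}$. If some $v\in C_h(y)$ had $b(v)<h$, then $y$ would be a member of $[\![v]\!]$ with a greater bound than $v$. ∎

We can now state the two constructions [2, Definitions 3.10 and 5.3]. An edge from $x$ to $y$ is redirected either to all of $C_{b(x)-1}(y)$ or to its least element.

**Definition 3.4.** For $x\in W^{\max}$ with $b(x)>0$, let
$$T_i(x)=\bigcup_{y\in S_i(x)}C_{b(x)-1}(y),\qquad T_i^<(x)=\{\min\nolimits_< C_{b(x)-1}(y)\mid y\in S_i(x)\}.$$
The minima exist by (1) and Lemma 3.3. If $b(x)=0$, let both sets be empty. The *rooted $k$-contraction* $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k$ is $((W',R',V'),[\![w_d]\!])$, where

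- $W'=\{[\![x]\!]\mid x\in W^{\max}\}$;
- $R'_i=\{([\![x]\!],[\![z]\!])\mid x\in W^{\max},\ z\in T_i(x)\}$;
- $V'(p)=\{[\![x]\!]\mid x\in W^{\max}\cap V(p)\}$.

The contraction $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ is defined in the same way, with $T_i^<$ in place of $T_i$.

**Example 3.5.** Take $k=2$, one modality, and the edges $w_d\to u$, $w_d\to v$, $v\to t$ and $t\to t$. Let a single atom hold everywhere except at $v$. No two worlds are $1$-bisimilar, so the quotient by $\sim_2$ keeps all four. However, $b(t)=0$ and $[\![t]\!]=\{w_d,u,t\}$, so $t$ is not maximal, and $W^{\max}=\{w_d,u,v\}$. As $C_0(t)=\{w_d,u\}$, the first contraction replaces $v\to t$ by edges from $[\![v]\!]$ to both $[\![w_d]\!]$ and $[\![u]\!]$. The second keeps only one of these two edges.

The next lemma records what the two contractions have in common.

**Lemma 3.6.** *Let $x\in W^{\max}$ and $i\in\mathcal I$. The following hold for $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k$, and also for $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ with $T_i^<$ in place of $T_i$.*

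*(a) If $b(x)>0$, then $T_i(x)\sim_{b(x)-1}S_i(x)$, and every member of $T_i(x)$ is a maximal representative of bound at least $b(x)-1$.*

*(b) $[\![x]\!]\sim_0x$ and $S_i([\![x]\!])=\{[\![z]\!]\mid z\in T_i(x)\}$.*

*Proof.* For (a), apply Lemma 3.3 with $h=b(x)-1$ to each $y\in S_i(x)$, as (1) permits.

For (b), we check that any $x'\in W^{\max}$ with $[\![x']\!]=[\![x]\!]$ contributes the same atoms and edges as $x$. The world $x$ matches both $x$ and $x'$, so $b(x')=b(x)$ by Lemma 3.2, and $x'\sim_{b(x)}x$. Thus $x$ and $x'$ satisfy the same atoms. If $b(x)=0$, neither contributes an edge. Otherwise $S_i(x)$ and $S_i(x')$ meet the same classes of $\sim_{b(x)-1}$, and these classes determine both $T_i$ and $T_i^<$. ∎

## 4 Properties of Rooted $k$-Contractions

We begin with preservation, treating both contractions at once.

**Theorem 4.1.** *Both $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k$ and $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ are $k$-bisimilar to $\mathcal M$.*

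*Proof.* For the second contraction, read $T_i^<$ for $T_i$. We show by induction on $h$ that $x\sim_h[\![x]\!]$ for all $x\in W^{\max}$ with $b(x)\ge h$. The case $h=0$ is in Lemma 3.6(b). If $b(x)\ge h+1$, then for every $i$,
$$S_i(x)\ \sim_h\ T_i(x)\ \sim_h\ \{[\![z]\!]\mid z\in T_i(x)\}\ =\ S_i([\![x]\!]).$$
The first step is Lemma 3.6(a). The second is the induction hypothesis, which applies to every $z\in T_i(x)$ by the same item. The third is Lemma 3.6(b). Hence $x\sim_{h+1}[\![x]\!]$. Now take $x=w_d$ and $h=k$. ∎

We turn to minimality. Fix a set $X\subseteq W^{\max}$ such that $x\mapsto[\![x]\!]$ is a bijection from $X$ onto $W'$.

**Lemma 4.2.** *If a pointed model $\mathcal N$ is $k$-bisimilar to $\mathcal M$, there is an injection $f$ from $X$ into the worlds of $\mathcal N$ such that $f(x)$ matches $x$ for all $x\in X$.*

*Proof.* Given $x\in X$, take a shortest path $w_d=x_0,\dots,x_n=x$, so that $n=k-b(x)\le k$. Starting from the designated world $u_0$ of $\mathcal N$, Definition 2.2 successively gives worlds $u_1,\dots,u_n$ of $\mathcal N$ with $u_j\sim_{k-j}x_j$. Then $f(x):=u_n$ matches $x$. If $f(x)=f(y)$, then $[\![x]\!]=[\![y]\!]$ by Lemma 3.2, so $x=y$. ∎

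**Theorem 4.3.** *Both $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k$ and $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ have the fewest worlds among all pointed models $k$-bisimilar to $\mathcal M$.*

*Proof.* They are such models by Theorem 4.1, and they have $|X|$ worlds. By Lemma 4.2, every such model has at least $|X|$ worlds. ∎

## 5 Edge Minimal Contractions

As Example 3.5 shows, $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k$ can have superfluous edges. For the ordered contraction, the injection just constructed gives edge minimality and completes the main theorem.

**Theorem 5.1** ([2, Theorems 5.5 and 5.6]). *Let $\mathcal M$ be a finite pointed model, let $k\ge0$, and let $<$ be a total order on the worlds of $\mathcal M$. Then $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ is $k$-bisimilar to $\mathcal M$. Every pointed model $\mathcal N$ that is $k$-bisimilar to $\mathcal M$ has at least as many worlds as $\lfloor\!\lfloor\mathcal M\rfloor\!\rfloor_k^<$ and, for each $i\in\mathcal I$, at least as many $i$-edges.*

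*Proof.* By Theorems 4.1 and 4.3, only the edges remain. Take $f$ from Lemma 4.2, and let $x\in X$ with $b(x)>0$. By Lemma 3.6(a), and because $f(x)$ matches $x$,
$$T_i^<(x)\ \sim_{b(x)-1}\ S_i(x)\ \sim_{b(x)-1}\ S_i(f(x)).$$
By definition, $T_i^<(x)$ contains at most one world from each class of $\sim_{b(x)-1}$. Its members therefore have distinct partners in $S_i(f(x))$. With Lemma 3.6(b), this gives
$$|S_i([\![x]\!])|\ \le\ |T_i^<(x)|\ \le\ |S_i(f(x))|.$$
These inequalities also hold when $b(x)=0$, since $T_i^<(x)$ is then empty. Sum over $x\in X$. The left side counts the $i$-edges of the contraction. Since $f$ is injective, the right side counts each $i$-edge of $\mathcal N$ at most once. ∎

## 6 Exponential Succinctness

The *standard $k$-contraction* of a model is its quotient by $\sim_k$. Bolander and Burigana show that it can have $\Theta(2^k)$ worlds while the rooted contraction has $\Theta(k)$ [2, Section 6]. Their example is a binary tree whose leaves encode subsets by edges back to one branch. We keep that encoding but replace the tree by a path, which makes their lemma on inner nodes and their second modality unnecessary.

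**Theorem 6.1.** *For every $k\ge0$ there is a pointed model, over $k$ atoms and one modality, whose rooted $k$-contraction has $k+1$ worlds and whose standard $k$-contraction has $k+2^k$ worlds.*

*Proof.* For $k=0$, take a single world. For $k\ge1$, take a path $u_0\to\dots\to u_{k-1}$ with $u_0$ designated. For each $A\subseteq\{0,\dots,k-1\}$, add a world $v_A$, an edge $u_{k-1}\to v_A$, and edges $v_A\to u_j$ for all $j\in A$. Let the atom $p_j$ hold at $u_j$ only.

Atoms distinguish each $u_j$ from every other world, and $v_A$ has a $p_j$-successor iff $j\in A$. So no two worlds are even $1$-bisimilar, and the standard contraction has $k+2^k$ worlds.

On the other hand, every $v_A$ has bound $0$ and satisfies no atom. The representative classes are thus the $k$ singletons $\{u_j\}$ and the set of all the $v_A$. The bound is constant on each class, so all worlds are maximal representatives, and the rooted contraction has $k+1$ worlds. ∎
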